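# Higher Order Correlations in Spectra with an Exact Diagonal Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diagonal approximation expresses all higher order spectral form factors through a two-level form factor $g|\tau|$, with $g=2/\beta$. We ask for how long a discrete spectrum can obey this approximation exactly, at all orders at once. For every $\beta\ge1$ other than $2$ the answer is half the Heisenberg time: a stationary level sequence with this property exists up to that total time and no further. For the same $\beta$ we find the least dimension of a random unitary matrix that does the job, exactly when $\beta<2$ and to within one when $\beta>2$. The construction rests on an explicit ensemble of $m$ points in the unit disc, which extends the Diaconis–Shahshahani identity, in its full range, to every $\beta>2$. For general $\beta<1$ we obtain bounds only.

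## I. Introduction

Berry's diagonal approximation [1] gives the form factor of a chaotic spectrum as $K_2(\tau)\simeq g|\tau|$, with time measured in units of the Heisenberg time. Here $g=2,1,\frac12$ for the orthogonal, unitary and symplectic classes. Shukla [2] carried the approximation to all orders for quantum maps. At leading order her odd form factors vanish and her even ones are sums over pairings. The traces of the map thus behave like independent Gaussian variables.

For the circular unitary ensemble (CUE) this description is exact, provided the times in each direction add up to at most the Heisenberg time. This is the identity of Diaconis and Shahshahani [3], the origin of mock-Gaussian behaviour [4]. For the other circular ensembles it already fails for the variance of the first trace. Jiang and Matsumoto [5] found the corrections for all $\beta$, and Gorbunov [6] extended their analysis to multiplicative statistics. Exactly Gaussian traces have been obtained for general $\beta$ from infinite matrices [7].

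It is then natural to ask whether these corrections are forced. Could some other discrete spectrum obey the formulas of [2] exactly when $g\ne1$, and if so for how long? This is a realizability problem in the spirit of Lagarias and Rodgers [8], except that the prescribed correlations do not come from a known point process.

One obstruction is familiar. The secular coefficients of a unitary matrix are symmetric about the middle one [9]. Semiclassical calculations with independent traces are therefore stopped at half the dimension and continued by symmetry [10]. That argument involves correlations whose order grows with the dimension, so it does not apply directly to limiting form factors. In the other direction, direct sums of CUE matrices give examples for integer $g$. We know of no earlier example for any other $g$, including $g=\frac12$, on any fixed fraction of the Heisenberg time.

We show that the obstruction persists for infinite sequences, and that for $0<g\le2$, $g\neq1$, it is the only one. The main step is an integral representation of the combinatorial scalar product of Jack polynomials, for $g<1$, which to our knowledge is new.

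Section II gives the definitions and states the results. Section III constructs the ensemble in the disc, and Section IV turns it into unitary spectra. Section V treats infinite sequences. Section VI checks the main identity in a small case, and Section VII lists what remains open. Two calculations are left to the appendices.

## II. Preliminaries

### A. The diagonal rule

Fix $g>0$. Let $\xi_1,\xi_2,\dots$ be independent circular complex Gaussians with $\mathbb E|\xi_n|^2=gn$. For a partition $\lambda$ of weight $|\lambda|$ and length $\ell(\lambda)$, put $\xi_\lambda=\prod_i\xi_{\lambda_i}$, and use the same notation for other sequences.

A random matrix $U$, with traces $t_n=\mathrm{Tr}\,U^n$, *obeys the diagonal rule with slope $g$ up to time $m$* if

$$\mathbb E\,t_\lambda\bar t_\nu=\mathbb E\,\xi_\lambda\bar\xi_\nu\qquad\text{whenever }|\lambda|,|\nu|\le m.\tag{2.1}$$

For a random set of points $z_j$ we replace $t_n$ by $p_n=\sum_jz_j^n$.

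A *level sequence* is a stationary point process $\{x_j\}$ on $\mathbb R$ of unit density, in which the number of points in a bounded interval has all moments finite. Multiple points are allowed. Let $X=\sum_j\delta_{x_j}-dx$, and write $f(x)=\int\hat f(s)e^{-2\pi is\cdot x}ds$.

The sequence *obeys the diagonal rule with slope $g$ up to time $\tau$* if, for every $k$,

$$\mathbb E\,X^{\otimes k}(f)=\sum_{\text{pairings}}\int\hat f(s)\prod_{\{a,b\}}g|s_a|\,\delta(s_a+s_b)\,ds\tag{2.2}$$

for all smooth $\hat f$ with compact support in $|s_1|+\dots+|s_k|<2\tau$. This is the pairing formula of [2], with a factor $g$ for each pair. By stationarity only $\sum s_a=0$ matters, so the condition says that the positive times add up to less than $\tau$.

**Theorem 1.** *Let $0<g\le2$ and $g\ne1$. A level sequence obeying the diagonal rule with slope $g$ up to time $\tau$ exists if and only if $\tau\le\frac12$. The condition $\tau\le\frac12$ is also necessary for every $g>2$.*

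**Theorem 2.** *Let $m\ge1$, $g>0$ and $g\ne1$. For the existence of a random $N\times N$ unitary matrix obeying (2.1), it is*

*(a) necessary that $N\ge\max(2,\sqrt g)\,m$;*

*(b) sufficient that $N\ge2m+1$, if $g<1$;*

*(c) sufficient that $N\ge(1+\lceil\sqrt{g-1}\,\rceil)\,m$, if $g>1$.*

*In particular, for $1<g\le2$ such a matrix exists exactly when $N\ge2m$.*

Let $\mathbb D$ be the open unit disc, and put $R(z)=\prod_{j,k}(1-z_j\bar z_k)$. The Jack polynomials $P_\lambda$ and their squared norms $h_\lambda$ are recalled below.

**Theorem 3.** *Let $0<g<1$ and $\theta=1/g$. Then*

$$d\mu=\frac{(\theta-1)^m}{\pi^m\,m!}\,R(z)^\theta\,\det\left[\frac1{(1-z_j\bar z_k)^2}\right]_{j,k=1}^m d^2z_1\cdots d^2z_m\tag{2.3}$$

*is a probability measure on $\mathbb D^m$, and*

$$\int P_\lambda\overline{P_\nu}\,d\mu=\delta_{\lambda\nu}h_\lambda\qquad\text{whenever }\ell(\lambda),\ell(\nu)\le m.\tag{2.4}$$

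*In particular, these $m$ points obey the diagonal rule with slope $g$ up to time $m$.*

### B. Random matrix results

The CUE of dimension $N$ obeys (2.1) with $g=1$ for $m\le N$ [3]. We also use the generating form of this fact. For $r\le N$ and $x,y\in\mathbb D^r$,

$$\int_{U(N)}\prod_{a=1}^r\frac{dU}{\det(1-x_aU)\det(1-y_aU^{-1})}=\prod_{a,b}\frac1{1-x_ay_b}.\tag{2.5}$$

It follows from the Cauchy identity and the orthonormality of Schur functions. By contrast, the circular $\beta$ ensemble has $\mathbb E|t_1|^2=gN/(N-1+g)$ [5].

The ingredients of (2.3) have appeared separately. Killip and Kozhan [11] found the density $R^{\theta-1}\prod_{j<k}|z_j-z_k|^2$ for truncated circular ensembles with $\beta=2\theta$. By the Cauchy and Borchardt identities, (2.3) is proportional to their density times the permanent of $[(1-z_j\bar z_k)^{-1}]$. The determinant alone gives the correlation functions of the zeros of a Gaussian power series [12].

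### C. Jack polynomials

Put $\theta=1/g$, and give symmetric functions the scalar product $\langle p_\lambda,p_\nu\rangle=\mathbb E\,\xi_\lambda\bar\xi_\nu$. The Jack functions $P_\lambda$ with parameter $\alpha=g$ form an orthogonal homogeneous basis. Write $h_\lambda=\langle P_\lambda,P_\lambda\rangle$.

In $m$ variables, the $P_\lambda$ with $\ell(\lambda)\le m$ form a basis of the space $\Lambda_m$ of symmetric polynomials, and the others vanish. We equip $\Lambda_m$ with the scalar product $\langle P_\lambda,P_\nu\rangle=\delta_{\lambda\nu}h_\lambda$. Define

$$D_j=z_j\partial_j,\qquad c_j=\sum_{k\ne j}\frac{z_j+z_k}{z_j-z_k},\qquad B=\sum_jc_jD_j,\qquad H=\sum_jD_j^2+\theta B.$$

We use four standard facts [13].

1. $HP_\lambda=\sum_i\lambda_i\big(\lambda_i+\theta(m+1-2i)\big)P_\lambda$.
2. $p_1P_\lambda$ is a combination, with strictly positive coefficients, of all the $P_\nu$ with $\nu$ obtained by adding a box to $\lambda$.
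3. $\sum_\lambda P_\lambda(x)P_\lambda(y)/h_\lambda=\Pi(x,y):=\prod_{j,k}(1-x_jy_k)^{-\theta}$.
4. In $m$ variables $P_{(k^m)}=(z_1\cdots z_m)^k$. With $(a)_k$ the rising factorial, $h_{(k^m)}=\prod_{l=0}^{m-1}(1+l\theta)_k/(\theta+l\theta)_k$.

Finally, put

$$L_+=\sum_jz_j^2\partial_j+m\theta p_1,\qquad L_-=\sum_j\partial_j.$$

Both $L_+^{(x)}\Pi$ and $L_-^{(y)}\Pi$ equal $\theta\,\Pi\sum_{j,k}x_j/(1-x_jy_k)$. By fact 3, $L_+$ and $L_-$ are therefore adjoint on $\Lambda_m$. By fact 1, $H$ is symmetric.

## III. Higher Order Correlations in the Disc

We prove Theorem 3. Let

$$\Phi=-\log R=\sum_{n\ge1}\frac{|p_n|^2}n,\qquad M_{jk}=\partial_j\bar\partial_k\Phi=(1-z_j\bar z_k)^{-2},\qquad d\Omega=\det M\prod_jd^2z_j.$$

The matrix $M$ is positive semidefinite. Hadamard's inequality gives

$$0\le R^\theta\det M\le C\prod_j(1-|z_j|^2)^{\theta-2}.$$

Hence $(f_1,f_2)=\int f_1\bar f_2\,e^{-\theta\Phi}d\Omega$ converges for $f_1,f_2\in\Lambda_m$ and is analytic in $\operatorname{Re}\theta>1$. We shall show that

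$$(L_+f_1,f_2)=(f_1,L_-f_2),\qquad(Hf_1,f_2)=(f_1,Hf_2),\tag{3.1}$$

and then that these relations determine the form up to a constant.

By analyticity it suffices to prove (3.1) for large real $\theta$. The polynomial $R^2\det M$ is antisymmetric in $z$ and in $\bar z$, so multiplication by $\det M$ removes the poles of $c_j$ and $\bar c_j$. Everything integrated by parts below is thus a polynomial times $R^{\theta-k}$, with $k$ bounded. Since $R$ vanishes on the boundary of $\mathbb D^m$, there are no boundary terms. Throughout, $F=f_1\bar f_2$.

### A. The first order relation

Let $V=\sum_j(z_j^2\partial_j-\bar\partial_j)$. Then $V(1-z_j\bar z_k)=z_j(1-z_j\bar z_k)$, and so

$$V\Phi=-mp_1,\qquad V\det M=-2p_1\det M.$$

The Euclidean divergence of $V$ is $2p_1$, so $V$ preserves $\Omega$. Therefore

$$0=\int V(Fe^{-\theta\Phi})\,d\Omega=\int(VF+m\theta p_1F)\,e^{-\theta\Phi}d\Omega.$$

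This is the first relation in (3.1).

### B. The second order relation

Put

$$\square=\sum_j(D_j^2-\bar D_j^2),\qquad\Gamma(F,G)=\sum_j(D_jF\,D_jG-\bar D_jF\,\bar D_jG),\qquad Q=\sum_{a,b\ge1}p_{a+b}\bar p_a\bar p_b.$$

Since $D_j\Phi=\sum_{b\ge1}z_j^b\bar p_b$, we have $\square\Phi=0$ and $\Gamma(\Phi,\Phi)=Q-\bar Q$.

The transpose of $\square$ for Lebesgue measure is $\sum_j[(D_j+1)^2-(\bar D_j+1)^2]$. It annihilates each term $\prod_j(1-z_j\bar z_{\sigma(j)})^{-2}$ of $\det M$, because $D_j$ and $\bar D_{\sigma(j)}$ act on that term in the same way. Hence $\int\square(Fe^{-\theta\Phi})\,d\Omega=0$, that is,

$$\int\big[\square F-2\theta\,\Gamma(\Phi,F)+\theta^2(Q-\bar Q)F\big]e^{-\theta\Phi}d\Omega=0.\tag{3.2}$$

Next consider the vector field

$$v=2\Gamma(\Phi,\cdot)+B-\bar B=\sum_j(v_j\partial_j-\bar v_j\bar\partial_j),\qquad v_j=z_j(2D_j\Phi+c_j).$$

We claim that it also preserves $\Omega$. Expanding the divided differences in $B$ gives

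$$\frac1nBp_n=\sum_{\substack{a+b=n\\a,b\ge1}}p_ap_b+(m-n)p_n.\tag{3.3}$$

Introduce the real function $\mathcal E=Q+\bar Q+\sum_n(m-n)|p_n|^2$, regarded as a series in the $p_n$ and $\bar p_n$. By (3.3),

$$\frac1n\,vp_n=2\sum_{b\ge1}p_{n+b}\bar p_b+\sum_{a+b=n}p_ap_b+(m-n)p_n=\frac{\partial\mathcal E}{\partial\bar p_n}.$$

As $M_{jk}=\sum_nn^{-1}\,\partial_jp_n\,\bar\partial_k\bar p_n$, it follows that $\sum_jv_jM_{jk}=\bar\partial_k\mathcal E$.

Thus, where the $z_j$ are distinct, the real field $iv$ is Hamiltonian for the closed form $i\sum M_{jk}\,dz_j\wedge d\bar z_k$. By Liouville's theorem it preserves the top power of this form, which is a multiple of $\Omega$. The field $(\det M)v$ is smooth, so its divergence vanishes on all of $\mathbb D^m$. This proves the claim. (The flow is a periodic version of the pole dynamics of the Benjamin–Ono equation [14], whose connection with Jack functions is known [15].)

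Equation (3.3) also gives $(B-\bar B)\Phi=\bar Q-Q$, so that $v\Phi=Q-\bar Q$. Hence $\int v(Fe^{-\theta\Phi})\,d\Omega=0$ reads

$$\int\big[2\Gamma(\Phi,F)+(B-\bar B)F-\theta(Q-\bar Q)F\big]e^{-\theta\Phi}d\Omega=0.\tag{3.4}$$

Adding $\theta$ times (3.4) to (3.2) leaves $\int(H-\bar H)F\,e^{-\theta\Phi}d\Omega=0$. This is the second relation in (3.1).

### C. Correlations of all orders

By rotation invariance, polynomials of different degrees are orthogonal for $(\cdot,\cdot)$. So $(f_1,f_2)=\langle Tf_1,f_2\rangle$ for a degree-preserving operator $T$ on $\Lambda_m$. Both forms satisfy (3.1), so $T$ commutes with $H$ and $L_+$. Also $T1=\mathcal N\cdot1$, where $\mathcal N=(1,1)$.

A direct calculation gives

$$2L_+=[H,p_1]+(\theta(m+1)-1)\,p_1.$$

Adding a box to row $i\le m$ of $\lambda$ raises the eigenvalue of $H$ by $2\lambda_i+1+\theta(m+1-2i)$. These numbers are distinct for distinct $i$. The coefficient of the resulting $P_\nu$ in $L_+P_\lambda$ is its coefficient in $p_1P_\lambda$ multiplied by $\lambda_i+\theta(m+1-i)>0$. So each such $P_\nu$ is a nonzero multiple of a spectral component of $L_+P_\lambda$ with respect to $H$.

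It follows that $TP_\lambda=\mathcal NP_\lambda$ implies $TP_\nu=\mathcal NP_\nu$. By induction, $T$ is $\mathcal N$ times the identity. Appendix A shows that $\mathcal N=\pi^mm!/(\theta-1)^m$, which proves (2.4).

A product $p_\lambda$ of weight at most $m$ involves only Jack functions of length at most $m$. Thus (2.4) implies (2.1), and Theorem 3 is proved. ∎

### D. Two consequences

Expand an exponential by the Cauchy identity and apply (2.4). For finitely supported sequences $a$ and $b$ this gives

$$\int\exp\Big(\theta\sum_n\frac{a_np_n+b_n\bar p_n}n\Big)d\mu=\sum_{\ell(\lambda)\le m}\frac{P_\lambda(a)P_\lambda(b)}{h_\lambda},$$

where $P_\lambda(a)$ means that $p_n$ is replaced by $a_n$. This is Gessel's formula for Jack measures with $\theta>1$, without the correction factors that arise for circular ensembles [6].

Equation (2.4) also says that $\Pi(z,\bar w)$ is the reproducing kernel of the symmetric holomorphic functions in $L^2(\mu)$. So every power $\theta>1$ of the Szegő kernel of the symmetrized polydisc [16] is a weighted Bergman kernel.

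## IV. Higher Order Correlations in Unitary Spectra

We now prove Theorem 2.

### A. Construction of the matrices

Both constructions adapt standard devices from the theory of orthogonal polynomials on the circle [17], namely paraorthogonal polynomials and Bernstein–Szegő weights.

*Case (1): $g<1$ and $N\ge2m+1$.*

Draw $z$ from $\mu$, and put $A(w)=\prod_j(1-z_jw)$ and $A^*(w)=\prod_j(w-\bar z_j)$. The Blaschke product $w^{N-m}A^*/A$ has modulus one only on the unit circle. So the polynomial $A+w^{N-m}A^*$, of degree $N$, has all its roots there. It equals $\det(1-wU)$ for a diagonal unitary $U$.

Taking logarithms gives

$$\log\det(1-wU)=\log A(w)+O(w^{N-m}).$$

Hence $t_n=p_n(z)$ for $n\le m$, and Theorem 3 gives (2.1).

*Case (2): $g>1$ and $N\ge(d+1)m$, where $d=\lceil\sqrt{g-1}\,\rceil$.*

Fix $z\in\mathbb D^{dm}$, and give $U$ the density

$$R(z)\prod_j|\det(1-\bar z_jU)|^{-2}$$

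with respect to Haar measure. It has total mass one by (2.5). For $x,y\in\mathbb D^m$, apply (2.5) to the lists $(\bar z,x)$ and $(z,y)$, whose length is at most $N$. The result is

$$\mathbb E\exp\sum_n\frac{p_n(x)t_n+p_n(y)\bar t_n}n=\exp\sum_n\frac{p_n(x)p_n(z)+p_n(y)\overline{p_n(z)}+p_n(x)p_n(y)}n.$$

The right side is what one would obtain if $t_n=p_n(z)+\eta_n$, with independent circular Gaussians $\eta_n$ of variance $n$. The products $p_\lambda(x)$ with $|\lambda|\le m$ are linearly independent. So the moments in (2.1) are those of $p_n(z)+\eta_n$.

If $g-1<d^2$, draw $m$ points from (2.3) with slope $(g-1)/d^2$, and let $z$ consist of $d$ copies of each. Then $p_n(z)$ obeys the rule with slope $g-1$, and $t_n$ obeys it with slope $g$.

If $g-1=d^2$, take instead the direct sum of $d$ copies of one CUE matrix of dimension $m$ and an independent CUE matrix of dimension $N-dm$.

### B. Lower bounds on the dimension

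The bound $N\ge2m$ is the symmetry argument of [9,10]. The elementary symmetric function $e_k$ of the eigenvalues has weight $k$ in the traces. For $k\le m$, (2.1) and fact 4 give

$$\mathbb E|e_k|^2=b_k:=(g)_k/k!.$$

Since $b_m>0$, we have $N\ge m$. Unitarity gives $|e_m|=|e_{N-m}|$. If $N<2m$, this forces $b_m=b_{N-m}$, which is impossible because $b_k$ is strictly monotone for $g\ne1$.

For the other bound, define $a_k$ by

$$\sum_ka_kw^k=\exp\Big(-\sum_n\frac{t_nw^n}{n\sqrt g}\Big).$$

For $k\le m$, (2.1) gives $\mathbb E|a_k|^2=1$. Since $\partial a_k/\partial t_n=-a_{k-n}/(n\sqrt g)$, Gaussian integration by parts gives $\mathbb E\,a_k\overline{t_na_{k-n}}=-\sqrt g$ for $1\le n\le k\le m$. Therefore

$$0\le\mathbb E\,\mathrm{Tr}\,\Big|\sum_{k=0}^ma_kU^{-k}\Big|^2=(m+1)N-m(m+1)\sqrt g.$$

(This form is a case of the Lax operator of [15].) Theorem 2 follows. ∎

The same numbers $b_k$ show that Theorem 3 is optimal. Fewer than $m$ points would give $e_m=0$. For $g>1$, even $m$ points in the closed disc cannot suffice, since $|e_m|\le1<b_m$.

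## V. Infinite Level Sequences

### A. Existence up to half the Heisenberg time

Let $0<g\le2$ and $g\ne1$. Take the matrix of Theorem 2 with $N=2m+1$ and multiply it by an independent uniform phase, which preserves (2.1). Let the levels be the real $x$ for which $e^{-2\pi ix/N}$ is an eigenvalue, counted with multiplicity. This is a level sequence, and Poisson summation gives

$$X(f)=\frac1N\sum_{n\ne0}\hat f(n/N)\,t_n.$$

If $\hat f$ is supported in $\sum|s_a|<1$, only products $t_{n_1}\cdots t_{n_k}$ with $\sum|n_a|\le2m$ contribute to $X^{\otimes k}(f)$. Their means vanish unless $\sum n_a=0$, and in that case they are given by (2.1). So $\mathbb E X^{\otimes k}(f)$ is a Riemann sum for the right side of (2.2).

Apply this to a nonnegative Schwartz majorant of $1_{[0,1]}$ whose transform is supported in $|s|<1/2k$. It shows that the $2k$-th moment of the number of levels in a unit interval is bounded uniformly in $N$. The sequences are therefore tight, and along a weakly convergent subsequence all moments against Schwartz functions converge. The limit is a level sequence obeying (2.2) with $\tau=\frac12$.

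### B. The obstruction beyond that time

Suppose that a level sequence obeys (2.2) with $\frac12<\tau<1$. We show that $g=1$. There are now no secular coefficients, so we use a local substitute for them.

*Step 1: a functional equation.*

Let $S$ be the centred counting function, with $dS=X$ and $S(0)=0$. Appendix B shows that, for every finite $p$,

$$\|S(x)\|_p\le C_p(1+|x|)^{1/8},\qquad|S(x)|\le C(1+|x|)^{1/4}\quad\text{a.s.},\tag{5.1}$$

where the last constant is random. For $z,w$ in the upper half-plane put

$$q_{z,w}(x)=\log(x-z)-\log(x-w),\qquad G(z,w)=X(q_{z,w}):=-\int S\,q_{z,w}'\,dx.$$

By (5.1), $|G(z,w)|\le C(1+|z|+|w|)^{1/3}$ when $\operatorname{Im}z,\operatorname{Im}w\ge1$.

We have $\int_{-T}^Tq_{z,i}\,dx\to-i\pi(z-i)$ as $T\to\infty$. Hence, locally uniformly in the upper half-plane,

$$Z_T(z)=\prod_{|x_j|\le T}\frac{x_j-z}{x_j-i}\longrightarrow e^{G(z,i)-i\pi(z-i)}.$$

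The modulus $|Z_T(x+iy)|$ is even in $y$ and increases with $|y|$. By Vitali's theorem, $Z_T$ converges in the whole plane. Each $Z_T$ is a constant multiple of a real polynomial, so the limit has constant phase, up to sign, on the real axis.

Thus $F(z)=e^{G(z,i)}$ extends to an entire function. It is $O(\exp(C|\operatorname{Re}z|^{1/3}))$ for $0\le\operatorname{Im}z\le1$, and for some random $\omega$ of modulus one,

$$F(x)=\omega\,e^{2\pi ix}\,\overline{F(x)}\qquad(x\in\mathbb R).\tag{5.2}$$

*Step 2: two random variables of equal modulus.*

Choose a nonzero bump function $u$ supported in $(\frac12,\tau)$, of Gevrey order $3/2$. Then $\phi_u(z)=\int u(s)e^{-2\pi isz}ds$ is $O(\exp(-|\operatorname{Re}z|^{1/2}))$ in horizontal strips. Put $\tilde u(s)=\overline{u(1-s)}$, which is supported in $(0,\frac12)$. By (5.2),

$$\int F\phi_u\,dx=\omega\,\overline{\int F\phi_{\tilde u}\,dx}.$$

Let $\psi$ be the transform of another compactly supported Gevrey function of the same order, with $\int\psi(y)(1-iy)^g\,dy\ne0$. A narrow approximate identity will do. For large $L$, write $z=x+i$ and $w=L(y+i)$, and define

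$$Y(u)=\iint\phi_u(z)\psi(y)\,e^{G(z,w)}\,dx\,dy.$$

Since $e^{G(z,w)}=F(z)/F(w)$, this is a product of two integrals. Moving the $z$ contour to the real axis gives

$$|Y(u)|=|Y(\tilde u)|.\tag{5.3}$$

*Step 3: their mean squares.*

The following applies to both $u$ and $\tilde u$. Expanding the exponential gives $Y=\sum_kY_k/k!$ almost surely, where $Y_k=\iint\phi_u\psi\,G^k$. The kernel of $Y_k$ has Fourier transform

$$\iint\phi_u(z)\psi(y)\prod_{a=1}^k\hat q_{z,w}(s_a)\,dx\,dy,\qquad\hat q_{z,w}(s)=1_{s>0}\,\frac{e^{2\pi isw}-e^{2\pi isz}}s.$$

Multiply out the product. In each term, the $x$ integral forces the sum of some of the $s_a$ into the support of $u$. The $y$ integral forces the sum of the others to be $O(1/L)$. For large $L$, independently of $k$, the transform is therefore supported in $s_a\ge0$, $\sum s_a\le\tau'<\tau$.

So (2.2) applies to every product $Y_k\bar Y_l$; the jump of $\hat q$ at zero is dealt with in Appendix B. Only pairings that join the two factors contribute, and

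$$\mathbb E\,Y_k\bar Y_l=\delta_{kl}\,k!\int\phi_u(z)\psi(y)\,\overline{\phi_u(z')\psi(y')}\,K^k\,dx\,dy\,dx'dy'.\tag{5.4}$$

Here $K=g\int_0^\infty s\,\hat q_{z,w}\overline{\hat q_{z',w'}}\,ds$. With $\kappa(z,z')=-i(z-\bar z')$, Frullani's integral gives

$$K=g\big[\log\kappa(z,w')+\log\kappa(w,z')-\log\kappa(z,z')-\log\kappa(w,w')\big].$$

Each $\kappa$ has real part at least 2, so $e^{|K|}$ grows at most polynomially in $x,y,x',y'$. The series for $Y$ thus converges in $L^2$, and $\mathbb E|Y|^2$ is the integral in (5.4) with $e^K$ in place of $K^k$.

As $L\to\infty$, with polynomial domination,

$$L^{-g}e^K\longrightarrow\kappa(z,z')^{-g}\,\frac{(1-iy)^g(1+iy')^g}{\kappa(y+i,y'+i)^g}.$$

Now use $\kappa^{-g}=\gamma\int_0^\infty s^{g-1}e^{-2\pi s\kappa}ds$, where $\gamma=(2\pi)^g/\Gamma(g)$. We obtain

$$L^{-g}\,\mathbb E|Y(u)|^2\longrightarrow\gamma^2J\int|u(s)|^2s^{g-1}ds,$$

where

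$$J=\int_0^\infty s^{g-1}\Big|\int\psi(y)(1-iy)^ge^{2\pi is(y+i)}dy\Big|^2ds.$$

The inner integral is continuous in $s$ and nonzero at $s=0$, so $J>0$. By (5.3),

$$\int|u(s)|^2\big[s^{g-1}-(1-s)^{g-1}\big]ds=0.$$

On the support of $u$ we have $s>1-s$, so $g=1$. This completes the proof of Theorem 1. ∎

## VI. Verification

The smallest case of Theorem 3 with higher order content can be checked by hand. Take $m=2$ and the symplectic slope $g=\frac12$. The density (2.3) becomes

$$\frac1{2\pi^2}\Big[|1-z_1\bar z_2|^4-(1-|z_1|^2)^2(1-|z_2|^2)^2\Big].$$

Integrating monomials gives total mass one, and

$$\mathbb E|p_1|^2=\tfrac12,\qquad\mathbb E|p_2|^2=1,\qquad\mathbb E\,p_2\bar e_2=-\tfrac12,\qquad\mathbb E|e_2|^2=\tfrac38.$$

Since $p_1^2=p_2+2e_2$, it follows that $\mathbb E\,p_2\bar p_1^{\,2}=0$ and $\mathbb E|p_1|^4=\frac12$. The third order correlation vanishes and the fourth order one equals $2g^2$, as the diagonal rule requires.

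## VII. Conclusion

The diagonal approximation can be exact at all orders in each of Dyson's classes. The unitary class allows this up to the Heisenberg time. The orthogonal and symplectic classes, and every other $\beta\ge1$, allow it up to exactly half that time. Before then, the corrections found in the circular ensembles are not forced by the reality and discreteness of the levels. After it, some correction is unavoidable. We do not claim that the spectra constructed here arise from quantized chaotic maps.

Two questions remain open. For $g<1$ we have not decided the single dimension $N=2m$. For general $g>2$, Theorem 2 determines the least dimension only to within $m$, although this shows that the longest time is asymptotic to $N/\sqrt g$ for large $g$. When $g=d^2$, taking $d$ copies of one CUE matrix attains the lower bound $dm$. In particular $N=2m$ is possible at both $g=2$ and $g=4$, and it would be interesting to know whether it is possible in between.

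## Appendix A: Calculation of $\mathcal N$

By Section III C and fact 4,

$$\mathcal N\,h_{(k^m)}=\int|z_1\cdots z_m|^{2k}\prod_j(1-|z_j|^2)^{\theta-2}\prod_{j\ne l}|1-z_j\bar z_l|^\theta\,\det\tilde M\,\prod_jd^2z_j.$$

Here $\tilde M$ is $M$ rescaled to have unit diagonal, so that $0\le\det\tilde M\le1$.

Substitute $z_j=(1-s_j/k)^{1/2}e^{i\varphi_j}$ and let $k\to\infty$. For distinct angles, $\det\tilde M\to1$. Dominated convergence and Dyson's integral [18] give

$$k^{m(\theta-1)}\mathcal N\,h_{(k^m)}\longrightarrow\pi^m\,\Gamma(\theta-1)^m\,\frac{\Gamma(1+m\theta)}{\Gamma(1+\theta)^m}.$$

On the other hand, fact 4 gives

$$k^{m(\theta-1)}h_{(k^m)}\longrightarrow\prod_{l=0}^{m-1}\frac{\Gamma(\theta+l\theta)}{\Gamma(1+l\theta)}=\frac{\Gamma(1+m\theta)}{\theta^m\,m!}.$$

Dividing, we find $\mathcal N=\pi^mm!/(\theta-1)^m$.

## Appendix B: Estimates for Section V

*Proof of (5.1).* Let $\eta$ be a real even Schwartz function with $0\le\hat\eta\le1$, such that $\hat\eta=1$ near zero and $\hat\eta$ is supported in $|s|<\tau/k$. Let $I$ be the indicator of the interval between $0$ and $x$.

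By (2.2), $X(I*\eta)$ has the $2k$-th moment of a Gaussian with variance $O(\log(2+|x|))$. The remainder satisfies

$$|I-I*\eta|(y)\le C(1+|y|)^{-2}+C(1+|y-x|)^{-2}.$$

By stationarity, $X(I-I*\eta)$ is bounded in $L^{2k}$ uniformly in $x$. This proves the first estimate. The second follows from the Borel–Cantelli lemma at the integers, with $p=16$, and the monotonicity of $S(x)+x$.

*Justification of (5.4).* Put $\eta_\epsilon(x)=\epsilon\eta(\epsilon x)$ and replace $q$ by $q-q*\eta_\epsilon$. This multiplies $\hat q(s)$ by $1-\hat\eta(s/\epsilon)$. The kernels become Schwartz functions and their Fourier supports do not grow, so (2.2) applies.

Since $\int q'=0$,

$$(q'*\eta_\epsilon)(x)=\int q'(r)\,[\eta_\epsilon(x-r)-\eta_\epsilon(x)]\,dr.$$

For $\epsilon\le1$, rescaling gives

$$\int(1+|x|)^{1/8}\,|\eta_\epsilon(x-r)-\eta_\epsilon(x)|\,dx\le C\epsilon^{-1/8}|\epsilon r|^{1/2}.$$

By (5.1) and Minkowski's inequality,

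$$\|X(q*\eta_\epsilon)\|_p\le C_p\,\epsilon^{3/8}\int|r|^{1/2}|q'(r)|\,dr.$$

The last integral and $\|G(z,w)\|_p$ grow at most polynomially in $|z|+|w|$. Hence the regularized $Y_k$ converge to $Y_k$ in $L^2$ as $\epsilon\to0$. The right side of (5.4) converges by dominated convergence.
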